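\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ree}{Re}
\DeclareMathOperator{\Imm}{Im}

\title{Failure of the Corona Theorem on the Four-Dimensional Polydisc\\ and the Cost of Stabilizing Difference Equations}
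\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the Corona theorem is false on the polydisc $\D^K$ for every $K\ge4$. We construct two bounded holomorphic functions that are jointly bounded away from zero and whose B\'ezout equation has no bounded holomorphic solution. The proof approximates trees of analytic discs inside the bidisc. On a product of two such trees, a martingale argument forces any bounded solution to behave like a function of the data, which contradicts Cauchy's theorem. As a consequence, for scalar difference equations with four rationally independent basic delays, uniform upper and lower spectral bounds give no bound on the achievable closed-loop gain if the controller may only use sums of these delays. The cases $K=2$ and $K=3$ are not settled.
\end{abstract}

\section{Introduction}

Stabilizing a linear delay system amounts to solving a B\'ezout equation, and the size of the solution measures the cost of stabilization. Braun, Auriol and Brivadis~\cite{BAB} used this link for scalar-input Integral Difference Equations (IDEs) that have a stable principal part and satisfy a spectral rank condition; see~\cite{BAB2} for several inputs and hyperbolic networks. They obtain the gains from Carleson's Corona theorem~\cite{Carleson} on a half-plane. Since Carleson's bound involves only the upper and lower bounds of the data, it is insensitive to the arithmetic of the delays.

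Such a controller may use delays of any length. In the algebraic approach to delay systems~\cite{BST}, the controller is instead built from the $K$ delay operators of the plant, and the half-plane is replaced by the polydisc $\D^K$. Is the cost of stabilization still controlled by the spectral bounds? This leads to the Corona problem for the polydisc, a long-standing question of function theory~\cite{History}.

Counterexamples to the Corona theorem were found by Cole on a Riemann surface (see~\cite{Gamelin}) and by Sibony on specially constructed pseudoconvex domains~\cite{Sibony75,Sibony87}. On the polydisc, solutions exist in every Hardy space $H^p$ with $1<p<\infty$~\cite{Lin,TW}. Bounded solutions exist when the data are uniform limits of sums of products of bounded functions of one variable~\cite{Brudnyi}. To our knowledge, no counterexample was known on a polydisc of finite dimension.\footnote{A positive answer for a class of domains including polydiscs was announced in the preprint~\cite{KR}. Theorem~\ref{thm:main} is incompatible with that announcement for $K\ge4$.} We give one for every $K\ge4$; see Table~\ref{tab}.

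\begin{table}[h!]
\centering
\caption{The Corona problem on polydiscs}
\label{tab}
\footnotesize
\begin{tabular}{llll}
\toprule
Ref. & Domain & Data & Conclusion\\
\midrule
\cite{Carleson}, used in \cite{BAB} & $\D$ & $H^\infty$ & bounded solution\\
\cite{Lin,TW} & $\D^K$ & $H^\infty$ & solution in $H^p$, $1<p<\infty$\\
\cite{Brudnyi} & $\D^K$ & slice algebra & bounded solution\\
\textbf{This paper} & $\D^K$, $K\ge4$ & two functions in $H^\infty$ & \textbf{no bounded solution in general}\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical setting and notation}

We write $\D$, $\T$ and $\HH$ for the open unit disc, the unit circle and the open upper half-plane. The Euclidean norm is $|\cdot|$, and $w\cdot w'=w_1w_1'+w_2w_2'$ on $\C^2$. A \emph{solution} for a holomorphic $\C^2$-valued map $f$ is a bounded holomorphic $\C^2$-valued map $g$ with $f\cdot g=1$. Its norm is $\sup|g|$. We fix the shell
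\[
\Omega:=\{w\in\C^2:\ \tfrac12<|w|<3\},
\]
which is connected and simply connected.

A \emph{mean} is a finitely supported probability measure on $\HH^2$. We set $\iota:=\delta_{(i,i)}$. For a finitely supported complex measure $\lambda$ on $\HH^2$, let
\[
\|\lambda\|:=\sup\{|\lambda(g)|:\ g\in H^\infty(\HH^2),\ \sup|g|\le1\}.
\]
For sequences of such measures, $\lambda\approx\lambda'$ means $\|\lambda_n-\lambda'_n\|\to0$.

For $p\in\HH^2$, let $\overline{\delta_p}$ be the image of the probability measure $\frac{d\xi}{\pi(1+\xi^2)}$ on $\R$ under $\xi\mapsto\Ree p+\xi\Imm p$. It lives on a line of positive slope in $\R^2$. We extend $\sigma\mapsto\overline\sigma$ to means by linearity. By Poisson's formula, $\sigma(g)=\int g\,d\overline\sigma$ whenever $g\in H^\infty(\HH^2)$ is continuous on $\overline\HH^2$. Applying this to $g(\cdot+(i/k,i/k))$ and letting $k\to\infty$ gives
\begin{equation}\label{eq:TV}
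\|\sigma-\sigma'\|\le\|\overline\sigma-\overline{\sigma'}\|_{TV}.
\end{equation}

A \emph{placement} $\Lambda$ is a finite family of maps
\[
\gamma_j(z)=b_j+(\lambda_{j1}z_1,\lambda_{j2}z_2),\qquad b_j\in\R^2,\quad\lambda_{j1},\lambda_{j2}>0,
\]
with weights $c_j\ge0$ of sum one. It acts on measures by $\Lambda\lambda:=\sum_jc_j(\gamma_j)_*\lambda$. We have $\|\Lambda\lambda\|\le\|\lambda\|$ and $\overline{\Lambda\sigma}=\Lambda\overline\sigma$, and a composition of placements is a placement.

Finally, $\A$ is the space of continuous functions $\psi$ on $\overline\HH^2$ that are holomorphic on $\HH^2$, vanish on the diagonal $\{z_1=z_2\}$, and satisfy $\psi(z)=O(|z|^{-2})$ at infinity. We use the cut-off functions
\[
\chi_R(z):=(1-iz_1/R)^{-2}(1-iz_2/R)^{-2},
\]
which are bounded by one on $\overline\HH^2$.

\begin{remark}\label{rk:diag}
Let $\psi$ be continuous on $\overline\HH^2$, holomorphic inside, and tend to zero at infinity. If $|\psi|\le\eps$ on the diagonal of $\R^2$, then $|\psi(z_1,z_1)|\le\eps$ on $\overline\HH$. For large $R$, the function $\chi_R(z)\big(\psi(z)-\psi(z_1,z_1)\big)$ is therefore an element of $\A$ uniformly within $2\eps$ of $\psi$.
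\end{remark}

\section{Problem statement}

\subsection{Difference equation and control law}

Let $\tau\in(0,\infty)^K$. Consider the scalar equation with input $U$ and disturbance $d$,
\begin{equation}\label{eq:plant}
x(t)=\sum_{\alpha\ne0}A_\alpha x(t-\alpha\cdot\tau)+\sum_{\alpha\ne0}B_\alpha U(t-\alpha\cdot\tau)+d(t),
\end{equation}
and the autoregressive control law
\begin{equation}\label{eq:law}
U(t)=\sum_{\alpha}G_\alpha x(t-\alpha\cdot\tau)+\sum_{\alpha\ne0}H_\alpha U(t-\alpha\cdot\tau).
\end{equation}
The coefficients are real, and the sums run over finitely many $\alpha\in\N^K$, where $0\in\N$. Introduce the polynomials
\[
q=1-\sum A_\alpha z^\alpha,\qquad p=\sum B_\alpha z^\alpha,\qquad k_1=1-\sum H_\alpha z^\alpha,\qquad k_2=\sum G_\alpha z^\alpha,
\]
and $\Delta=qk_1-pk_2$. Write $e^{-s\tau}=(e^{-s\tau_1},\dots,e^{-s\tau_K})$. We call~\eqref{eq:law} \emph{stabilizing} if $\inf_{\Ree s\ge0}|\Delta(e^{-s\tau})|>0$, which is the usual spectral condition for exponential stability. Its \emph{gain}, the $L^2$ operator norm of $d\mapsto(x,U)$, is then
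\[
\sup_{\omega\in\R}\Big|\frac{(k_1,k_2)}{\Delta}(e^{-i\omega\tau})\Big|.
\]

\subsection{Objective}

The closed-loop transfer function $(k_1,k_2)/\Delta$ solves the B\'ezout equation with data $(q,-p)$. We ask whether the best achievable gain is bounded in terms of the upper and lower bounds of $|(q,p)|$ on $\D^K$. The underlying \emph{Corona problem} asks whether every bounded holomorphic $f:\D^K\to\C^2$ with $\inf|f|>0$ has a solution.

\section{Main result}

\subsection{Result statement}

\begin{theorem}\label{thm:main}
For every $K\ge4$, there exist $f_1,f_2\in H^\infty(\D^K)$, with real Taylor coefficients, such that
\[
\tfrac13\le\big(|f_1|^2+|f_2|^2\big)^{1/2}\le4\quad\text{on }\D^K,
\]
and such that no $g_1,g_2\in H^\infty(\D^K)$ satisfy $f_1g_1+f_2g_2=1$. In particular, $\D^K$ is not dense in the maximal ideal space of $H^\infty(\D^K)$.
\end{theorem}

\begin{theorem}\label{thm:ide}
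Let $K=4$. For every $M>0$, there are coefficients $A_\alpha,B_\alpha$ with $\frac1{20}\le|(q,p)|\le20$ on $\overline\D^4$ such that, whenever $\tau_1,\dots,\tau_4$ are rationally independent, every stabilizing law~\eqref{eq:law} for~\eqref{eq:plant} has gain larger than $M$.
\end{theorem}

For the same plants and every $\tau$, Carleson's theorem solves the B\'ezout equation in $H^\infty$ of the right half-plane with an absolute bound. The large gain is thus due to the restriction on the delays in~\eqref{eq:law}, and there is no conflict with~\cite{BAB}. We do not claim that these plants are stable in open loop.

\subsection{Discussion of the method}

There is no function $\Gamma$ on $\T^2$ with $w\cdot\Gamma(w)=1$ that extends holomorphically to all the discs $\D\times\{w_2\}$ and $\{w_1\}\times\D$, because $w_1\Gamma_1$ and $w_2\Gamma_2$ would both have mean zero. These discs lie in $\Omega$, so data $f$ with values in $\Omega$ can run through many of them. This alone gives no contradiction, since a solution may take unrelated values at two points where $f$ takes the same value $a$.

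We remove this freedom one value at a time. We first join the points in question by analytic discs on which $f=a$. We then repeat the whole picture many times along a martingale that stays in $\{f=a\}$. The range of $f$ does not grow, and every bounded holomorphic function is almost constant on these points in one of the copies. The first operation needs a product of two trees of discs, and each tree uses two complex variables. This accounts for the dimension four.

Forced holomorphic extension is also the obstruction in Sibony's examples~\cite{Sibony75,Sibony87}, and averaging a hypothetical solution goes back to Cole~\cite{Gamelin}. Gluing small discs along a boundary to imitate a martingale is in the spirit of Poletsky~\cite{Poletsky} and of Bu and Schachermayer~\cite{BS}. None of their results is needed below.

\section{Proof of the main result}

We work on $\HH^4=\HH^2\times\HH^2$, which is biholomorphic to $\D^4$.

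\subsection{Two constructions on the bidisc}

Taking square roots in the first quadrant, set
\[
\beta(z):=\frac{\sqrt{z_2}-\sqrt{z_1}}{\sqrt{z_2}+\sqrt{z_1}},\qquad
\beta_n(z):=\chi_n(z)\,\beta\big(z+(\tfrac in,\tfrac in)\big),\qquad
s(\zeta):=\Big(i\,\frac{1-\zeta}{1+\zeta},\ i\,\frac{1+\zeta}{1-\zeta}\Big).
\]
Then $\beta_n\in\A$ and $|\beta_n|\le1$, and $\beta_n\to\beta$ locally uniformly on $\overline\HH^2\setminus\{0\}$. The map $s:\D\to\HH^2$ is holomorphic, with $s(0)=(i,i)$ and $\beta(s(\zeta))=\zeta$. For $t\in(0,1)$, let $\kappa_t:=\delta_{s(t)}$.

\begin{lemma}\label{lem:bridge}
Let $t\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $\|\iota-\kappa_t\|\le2t$ and $\int|\beta_n-t|\,d\overline{\kappa_t}\to0$.
\item[(b)] There are $\theta\in(0,1)$ and sequences of means $\rho',\rho''$ such that $\iota\approx\theta\kappa_t+(1-\theta)\rho'$ and $\kappa_t\approx\theta\iota+(1-\theta)\rho''$.
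\item[(c)] There is a sequence of means $\rho\approx\iota$ with $\int(1-|\beta_n|)\,d\overline{\rho_n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality follows from Schwarz's lemma applied to $g\circ s$. The measure $\overline{\kappa_t}$ lives on the line $z_2=(\frac{1+t}{1-t})^2z_1$, where $\beta=t$ except at the origin. Dominated convergence gives the limit.

(b) Fix $r\in(t,1)$. For some $\theta\in(0,1)$, each of the harmonic measures of $0$ and $t$ on $r\T$ dominates $\theta$ times the other. Pushing forward by $s$ gives both identities exactly on $H^\infty(\HH^2)$, with probability measures on $s(r\T)$ in place of $\rho'$ and $\rho''$. These are norm limits of means, because the unit ball of $H^\infty(\HH^2)$ is equicontinuous on compact sets.

(c) Let $r_n\to1$ so slowly that $\beta_n(s(\zeta))-\zeta\to0$ uniformly on $r_n\T$. Let $\rho_n$ be the image under $s$ of the uniform measure on sufficiently many equally spaced points of $r_n\T$. Then $\rho\approx\iota$, and $\int|\beta_n|\,d\overline{\rho_n}\ge\int|\beta_n|\,d\rho_n\to1$.
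\end{proof}

The next lemma inserts almost disjoint small copies of a function $\psi$ along the lines that carry $\overline\sigma$. It is proved in Appendix~\ref{app}.

\begin{lemma}[Insertion]\label{lem:insert}
Let $\sigma$ be a mean, $\eps\in(0,1)$, and $W\subset\R^2$ an open set with $\overline\sigma(W)>1-\eps$. Let $\varphi,\psi$ be vectors with entries in $\A$, and let $m$ be a finite positive Borel measure on $\R^2$. There is a placement $\Lambda=(\gamma_j,c_j)$ such that, with $b_j=\gamma_j(0)$ and $\psi_j=|\psi\circ\gamma_j^{-1}|$:
\begin{enumerate}
\item[(i)] $b_j\in W$ for all $j$, and $\|\sigma-\Lambda\iota\|\le3\eps$;
\item[(ii)] $\sum_j\psi_j\le\eps$ on the diagonal of $\R^2$, and $\int\sum_j\psi_j\,dm\le\eps$;
\item[(iii)] for each $z\in\overline\HH^2$ there is $j$ with $\sum_{k\ne j}\psi_k(z)\le\eps$ and $\min\big(\psi_j(z),|\varphi(z)-\varphi(b_j)|\big)\le\eps$;
\item[(iv)] $\int\big(|\varphi\circ\gamma_j-\varphi(b_j)|+\sum_{k\ne j}\psi_k\circ\gamma_j\big)\,dm\le\eps$ for all $j$.
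\end{enumerate}
\end{lemma}

\subsection{Trees of discs inside the bidisc}

For $T\subset\C^d$, $T'\subset\C^{d'}$ and $u\in T$, put
\[
T\vee_uT':=(T\times\{0\})\cup(\{u\}\times T').
\]
A \emph{tree} is a set obtained from the open disc $2\D$ by finitely many operations $T\mapsto T\vee_u2\D$. A tree in $\C^d$ is thus a union of $d$ open discs, one in each coordinate direction. A compact subset of a tree meets each of these discs in a compact set. A map on a tree that is complex affine on each disc extends uniquely to an affine map on $\C^d$. If $T$ and $T'$ are trees, so is $T\vee_uT'$, and we regard $T$ and $T'$ as subsets of it.

\begin{lemma}\label{lem:contract}
Let $T\subset\C^d$ be a tree and $u\in T$. The identity is joined to the constant map $u$ by a continuous path of affine maps that fix $u$ and send $\overline T$ into itself.
\end{lemma}

\begin{proof}
This is clear for $2\D$. Let $T=T_0\vee_b2\D$ and argue by induction. If $u\in T_0$, shrink the last coordinate to zero, then contract $T_0$ to $u$. Otherwise, contract $T_0$ to $b$ leaving the last coordinate unchanged, then contract the last disc to $u$.
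\end{proof}

Suppose that a tree $T\subset\C^d$ and a sequence $\varphi_n\in\A^d$ are given. A sequence of means $\rho$ is \emph{carried by} $Z\subset T$ if, for some compact $C\subset Z$,
\[
\int\dist(\varphi_n,C)\,d\overline{\rho_n}\to0.
\]
For sequences of means, we write $\sigma\to_Z\sigma'$ if
\begin{equation}\label{eq:lead}
\sigma\approx\theta\sigma'+(1-\theta)\rho
\end{equation}
for some $\theta\in(0,1)$ independent of $n$ and some sequence $\rho$ carried by $Z$. We call $\rho$ the \emph{remainder}. By substitution, $\sigma\to_Z\sigma'$ and $\sigma'\to_{Z'}\sigma''$ imply $\sigma\to_{Z\cup Z'}\sigma''$.

\begin{definition}
A \emph{model} consists of a tree $T\subset\C^d$, a sequence $\varphi_n\in\A^d$, and a finite set $S$ of \emph{nodes}. Each node $u$ has a position in $T$, also written $u$, and a sequence of means $\sigma_u=(\sigma_{u,n})$. Different nodes may share a position. One node $o$, the \emph{root}, has position $0$ and $\sigma_o=\iota$. We require that:
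\begin{enumerate}
\item[(M1)] $\dist(\varphi_n,\overline T)\to0$ uniformly on $\overline\HH^2$;
\item[(M2)] $\sigma_u$ is carried by $\{u\}$ for every $u\in S$;
\item[(M3)] $\iota\to_T\sigma_u$ for every $u\in S$.
\end{enumerate}
\end{definition}

We abbreviate $\sigma_u\to_Z\sigma_v$ to $u\to_Zv$. By (M2) and Poisson's formula,
\begin{equation}\label{eq:conc}
\int|\varphi_n-u|\,d\sigma_{u,n}\le\int|\varphi_n-u|\,d\overline{\sigma_{u,n}}\to0.
\end{equation}

The basic model is the \emph{bridge}. It has $T=2\D$, $\varphi_n=\beta_n$, and two nodes $0$ and $\frac12$, with means $\iota$ and $\kappa_{1/2}$. Every sequence of means is carried by $\overline\D\subset T$. Hence Lemma~\ref{lem:bridge} shows that the bridge is a model in which both $0\to_T\frac12$ and $\frac12\to_T0$ hold.

The two operations below change the maps $\varphi_n$. Each preserves any finite list, given in advance, of statements of the form ``$\rho$ is carried by $C$''. We always put in this list the means of the nodes and the remainders of all relations in use. These relations are then preserved as well.

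\begin{lemma}[Grafting]\label{lem:graft}
Let $\M,\M'$ be models with trees $T,T'$, and let $u$ be a node of $\M$. There are placements $\Lambda_n$ with $\Lambda\iota\approx\sigma_u$, and a model on $T\vee_uT'$ whose nodes are those of $\M$, with the same means, and those of $\M'$, with means $\Lambda\sigma_v$.

Given finitely many sequences $\rho$ carried by compact sets $C$ in $\M$, and $\rho'$ carried by compact sets $C'$ in $\M'$, one can arrange that in the new model $\rho$ is carried by $C\times\{0\}$ and $\Lambda\rho'$ by $\{u\}\times C'$.
\end{lemma}

\begin{proof}
Let $\varphi_n,\varphi_n'$ be the maps of the two models. By (M2), there are $\eps_n\to0$ such that $W_n=\{\xi\in\R^2:|\varphi_n(\xi)-u|<\eps_n\}$ satisfies $\overline{\sigma_{u,n}}(W_n)>1-\eps_n$. Let $m_n$ be the sum of all the listed measures $\overline{\rho_n}$ and $\overline{\rho'_n}$. Apply Lemma~\ref{lem:insert} to $\sigma_{u,n},\eps_n,W_n,\varphi_n,\varphi_n',m_n$, and set
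\[
\widetilde\varphi_n:=\Big(\varphi_n,\ \sum_j\varphi_n'\circ\gamma_j^{-1}\Big).
\]
By (i) and (iii), each value $\widetilde\varphi_n(z)$ is within $O(\eps_n)$ of $(\varphi_n(z),0)$ or of $(u,\varphi_n'(\gamma_j^{-1}z))$ for some $j$. This gives (M1). By (ii) and (iv), uniformly in $j$,
\[
\int|\widetilde\varphi_n-(\varphi_n,0)|\,dm_n=O(\eps_n),\qquad
\int|\widetilde\varphi_n\circ\gamma_j-(u,\varphi_n')|\,dm_n=O(\eps_n).
\]
This proves the last assertion of the lemma, and (M2). Placements do not increase norms, so the relations of $\M'$ pass to the new means. Together with $\Lambda\iota\approx\sigma_u$, this gives (M3). Finally, by (ii) and Remark~\ref{rk:diag}, a uniform $O(\eps_n)$ correction puts the entries of $\widetilde\varphi_n$ in $\A$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
In a model with tree $T$, let $\rho$ be carried by a compact set $C\subset T$, with $\iota\to_T\rho$. Let $\eps\in(0,1)$. After changing $\varphi_n$ and passing to a subsequence, one can add one new node at each point of a finite set $E\subset C$ so that
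\[
\limsup_n\Big\|\rho_n-\sum_{\omega\in E}w_\omega\sigma_{\omega,n}\Big\|\le\eps
\]
for some positive weights $w_\omega$ of sum one. The tree and the old means are unchanged. Finitely many given sequences remain carried by their given sets.
\end{lemma}

\begin{proof}
Choose $r\in(0,1)$ and a compact set $C^+\subset T$ as follows: for each disc $D$ of $T$ and each $\zeta\in C\cap D$, the closed disc of center $\zeta$ and radius $r$ in the direction of $D$ lies in $C^+$. Put $t=\eps/2$. Choose a finite set $E\subset C$ such that $E\cap D$ is $rt$-dense in $C\cap D$ for each $D$. Let $\theta,\rho'$ be as in Lemma~\ref{lem:bridge}(b).

Take $\eps_n\to0$ such that $W_n=\{\xi\in\R^2:\dist(\varphi_n(\xi),C)<\eps_n\}$ satisfies $\overline{\rho_n}(W_n)>1-\eps_n$. Let $m_n$ be the sum of $\overline{\kappa_t}$, $\overline{\rho_n'}$ and the listed measures. Apply Lemma~\ref{lem:insert} to $\rho_n,\eps_n,W_n,\varphi_n,\beta_n,m_n$. For each $j$, choose $\zeta_j\in C$ within $\eps_n$ of $\varphi_n(b_j)$. Then choose $\omega_j\in E$ in a common disc with $\zeta_j$, with $|\omega_j-\zeta_j|\le rt$. Set
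\[
v_j:=\frac{\omega_j-\zeta_j}{t},\qquad\widetilde\varphi_n:=\varphi_n+\sum_jv_j\,\beta_n\circ\gamma_j^{-1}.
\]
We have $\zeta_j+v_j\overline\D\subset C^+$. By (iii), $\widetilde\varphi_n(z)$ is therefore within $O(\eps_n)$ of $\varphi_n(z)$ or of $C^+$, and (M1) holds. By (ii), the listed statements are preserved, and Remark~\ref{rk:diag} applies as before. By (iv), uniformly in $j$,
\begin{equation}\label{eq:local}
\int|\widetilde\varphi_n\circ\gamma_j-\zeta_j-v_j\beta_n|\,dm_n=O(\eps_n).
\end{equation}

Pass to a subsequence along which each $w_{\omega,n}:=\sum_{\omega_j=\omega}c_j$ has a limit $w_\omega$. Remove from $E$ the points with $w_\omega=0$, and define
\[
\sigma_{\omega,n}:=w_{\omega,n}^{-1}\sum_{\omega_j=\omega}c_j(\gamma_j)_*\kappa_t .
\]
By \eqref{eq:local} and Lemma~\ref{lem:bridge}(a), $\sigma_\omega$ is carried by $\{\omega\}$, and $\Lambda\rho'$ is carried by $C^+$. The required estimate follows from $\rho\approx\Lambda\iota$, $\Lambda\kappa_t\approx\sum w_\omega\sigma_\omega$ and $\|\iota-\kappa_t\|\le\eps$. Finally,
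\[
\rho\approx\theta\sum_{\omega\in E}w_\omega\sigma_\omega+(1-\theta)\Lambda\rho'.
\]
Hence $\rho\to_T\sigma_\omega$ for each $\omega\in E$, and (M3) follows from $\iota\to_T\rho$.
\end{proof}

\subsection{Corona data on a product of two trees}

\begin{definition}
A \emph{configuration} $\X$ consists of two models $(T,\varphi_n,S)$ and $(T',\varphi'_n,S')$, and a map $F:\C^d\times\C^{d'}\to\C^2$, affine in each of its two arguments, with $F(\overline T\times\overline{T'})\subset\Omega$. A \emph{trace} of $\X$ is a map $g:S\times S'\to\C^2$ of the form
\[
g(u,v)=\lim_n(\sigma_{u,n}\otimes\sigma_{v,n})(g_n),
\]
where the limit is along a subsequence and the maps $g_n:\HH^4\to\C^2$ are holomorphic with $|g_n|\le1$.
\end{definition}

Traces satisfy $|g|\le1$. Estimates in one model pass to traces, since $|(\lambda\otimes\sigma)(g_n)|\le\|\lambda\|$ for every mean $\sigma$, and symmetrically.

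A \emph{copy} of $\X$ in another configuration $\widetilde\X$ is a map $e:S\times S'\to\widetilde S\times\widetilde S'$ such that $\widetilde F\circ e=F$ on $S\times S'$, and $g\circ e$ is a trace of $\X$ for every trace $g$ of $\widetilde\X$. Copies can be composed. The condition on traces holds automatically for the inclusions of nodes produced by grafting and rounding. Indeed, these operations replace all the means of a model by their images under one sequence of placements, and
\[
(\Lambda\sigma\otimes\Lambda'\sigma')(g_n)=(\sigma\otimes\sigma')\Big(\sum_{j,k}c_jc'_k\;g_n\circ(\gamma_j\times\gamma_k')\Big).
\]

\paragraph{Chains.}
A \emph{chain} of length $L$ is a model made of $L$ bridges, each grafted at the node $\frac12$ of the previous one. Its \emph{end} is the node $\frac12$ of the last bridge. If a chain $Z$ with end $u^*$ is grafted at a node $u$, then
\begin{equation}\label{eq:both}
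u\to_Zu^*\qquad\text{and}\qquad u^*\to_Zu.
\end{equation}
The \emph{interpolation} of a continuous path $(f_s)_{s\in[0,1]}$ in a finite-dimensional complex vector space is the map on the chain equal to
\[
f_{k/L}+2t\,(f_{(k+1)/L}-f_{k/L}),\qquad|t|\le2,
\]
on the disc number $k=0,\dots,L-1$. If the path lies in an open set, so does its interpolation for large $L$.

Let $O(T')$ be the open set of affine maps $f:\C^{d'}\to\C^2$ with $f(\overline{T'})\subset\Omega$. It is connected by Lemma~\ref{lem:contract}. Given $u\in S$ and a path in $O(T')$ with $f_0=F(u,\cdot)$, we may graft a long chain $Z$ at $u$ and extend $F$ by interpolation. We call this \emph{attaching a chain along the path}. The result is a configuration with $F(u^*,\cdot)=f_1$. If $f_s(v)=a$ for all $s$, then $F=a$ on $Z\times\{v\}$. The same applies with the two models exchanged.

\begin{lemma}[Initial configuration]\label{lem:init}
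For each $\eta\in(0,1)$, there are a finite set $E\subset\T$, positive weights $w_\omega$ of sum one, a configuration, and maps $P_1,P_2:E^2\to S\times S'$ with $F(P_1(a))=F(P_2(a))=a$ for all $a\in E^2$, such that every trace satisfies
\begin{equation}\label{eq:cauchy}
\Big|\sum_{\omega\in E}w_\omega\,\omega\,g(P_1(\omega,\omega'))\Big|\le\eta,\qquad
\Big|\sum_{\omega\in E}w_\omega\,\omega\,g(P_2(\omega',\omega))\Big|\le\eta\qquad(\omega'\in E).
\end{equation}
\end{lemma}

\begin{proof}
In the bridge, the sequence $\rho\approx\iota$ of Lemma~\ref{lem:bridge}(c) is carried by $\T$. Rounding it gives a model $\M_0$ on $2\D$ with new nodes $E\subset\T$ and
\[
\limsup_n\Big\|\iota-\sum w_\omega\sigma_{\omega,n}\Big\|\le\eta/2 .
\]
Test this on $\varphi_nh$, with $h$ in the unit ball of $H^\infty(\HH^2)$. Since $\varphi_n(i,i)=0$ and $|\varphi_n|\le2+o(1)$, \eqref{eq:conc} yields
\[
\limsup_n\Big\|\sum w_\omega\,\omega\,\sigma_{\omega,n}\Big\|\le\eta.
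\]

Start now with two bridges and $F\equiv(1,1)$. The map $F$ will remain independent of its second argument. For each $\omega'\in E$, attach two chains at the root of the first model, along paths in $\Omega$ ending at $(0,\omega')$ and at $(\omega',0)$. Graft $\M_0$ at both ends. On the two new discs, put $F=(t,\omega')$ and $F=(\omega',t)$ respectively. For $|t|\le2$, these values have norm in $[1,\sqrt5]$, so they lie in $\Omega$. Let $P_1(\omega,\omega')$ and $P_2(\omega',\omega)$ be the nodes $\omega$ of these two grafts, each paired with the root of the second model. The last estimate gives~\eqref{eq:cauchy}.
\end{proof}

\subsection{Making traces almost constant on a level set}

The following proposition is the main step.

\begin{prop}\label{prop:flat}
Let $\X$ be a configuration, $\eta\in(0,1)$ and $a\in\Omega$. Suppose that
\[
\mathcal P:=\{(u,v)\in S\times S':\ F(u,v)=a\}
\]
is nonempty. There is a configuration $\widetilde\X$, with $\widetilde F(0,\cdot)\equiv a$ and $\widetilde F(\cdot,0)\equiv a$, such that every trace $g$ of $\widetilde\X$ admits a copy $e$ of $\X$ in $\widetilde\X$ with
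\begin{equation}\label{eq:flat}
|g(e(P))-g(e(P'))|\le\eta\qquad\text{for all }P,P'\in\mathcal P.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: connecting the level set.}
Let $o,o'$ be the two roots. Choose a path $(f_s)$ in $O(T)$ from $F(\cdot,o')$ to the constant $a$. For $P=(u,v)\in\mathcal P$, Lemma~\ref{lem:contract} gives a path $(k^P_r)$ in $O(T')$ from $F(u,\cdot)$ to the constant $a$, with $k_r^P(v)=a$ for all $r$. The formulas
\[
H_P(0,s)=f_s(u),\qquad H_P(r,0)=k^P_r(o'),\qquad H_P(1,s)=H_P(r,1)=a
\]
define a continuous map from the boundary of $[0,1]^2$ to $\Omega$. As $\Omega$ is simply connected, it extends to a continuous map $H_P:[0,1]^2\to\Omega$.

Attach a chain $Y$ at $o'$ along $(f_s)$. Call its end $y^*$, and put $T_1'=T'\cup Y$. Take $Y$ so long that the interpolation of $H_P(r,\cdot)$ has values in $\Omega$ for all $r$ and $P$. This interpolation on $Y$ and the map $k_r^P$ on $T'$ together define an element of $O(T_1')$. As $r$ varies, we obtain a path from the extended map $F(u,\cdot)$ to the constant $a$. Along it, the values at $v$ and at $y^*$ both remain equal to $a$.

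For each $P=(u,v)\in\mathcal P$, attach a chain $Z_P$ at $u$ along this path, and call its end $u_P^*$. Let $T_1$ be the resulting first tree. Then $F=a$ on $T_1\times\{y^*\}$, on $\{u_P^*\}\times T_1'$ and on $Z_P\times\{v\}$.

\smallskip
\emph{Step 2: new roots.}
By Lemma~\ref{lem:contract}, there is a path in $O(T_1')$ from the constant $a$ to $F(o,\cdot)$ whose value at $y^*$ is always $a$. Graft the first model at the end of a new long chain, and define $F$ on that chain by interpolating this path. Call the new tree $T_2$ and its root $o_2$. Then $F(o_2,\cdot)\equiv a$ and $F(\cdot,y^*)\equiv a$.

In the same way, graft the second model at the end of a long chain, using a path in $O(T_2)$ from $a$ to $F(\cdot,o')$ whose value at $o_2$ is always $a$. Call the new tree $T_2'$ and its root $o_2'$. Now $F=a$ on each of the sets
\begin{equation}\label{eq:level}
T_2\times\{o_2'\},\qquad\{o_2\}\times T_2',\qquad T_2\times\{y^*\},\qquad\{u_P^*\}\times T_1',\qquad Z_P\times\{v\}.
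\end{equation}

\smallskip
\emph{Step 3: a mean value formula on the level set.}
For $P=(u,v)\in\mathcal P$, consider the four moves
\[
(o_2,o_2'),\quad(o_2,y^*),\quad(u_P^*,y^*),\quad(u_P^*,v),\quad(u,v).
\]
By (M3) and \eqref{eq:both}, the coordinate that moves satisfies, respectively,
\[
o_2'\to_{T_2'}y^*,\qquad o_2\to_{T_2}u_P^*,\qquad y^*\to_{T_1'}v,\qquad u_P^*\to_{Z_P}u.
\]
The third relation combines $y^*\to_Yo'$ with $o'\to_{T'}v$.

Substitute \eqref{eq:lead} four times, and average over $P$. Up to an error that tends to zero uniformly on the unit ball of $H^\infty(\HH^4)$, this writes $\iota\otimes\iota$ as a fixed convex combination of two kinds of terms:
\begin{itemize}
\item the products $\sigma_u\otimes\sigma_v$ with $(u,v)\in\mathcal P$, each with weight at least some $\theta_0>0$;
\item products of the mean of a node with a remainder. The product of that node with the set carrying the remainder lies in one of the sets~\eqref{eq:level}.
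\end{itemize}
Each remainder $\rho$ satisfies $\iota\to\rho$ in its tree. This follows from (M3) and from \eqref{eq:lead}, read with the roles of $\sigma'$ and $\rho$ exchanged.

We can therefore round the remainders one after another, with accuracy $\eps:=\theta_0\eta^2/8$. Rounding changes neither $F$ nor $\theta_0$. We obtain a configuration $\X_0$ that contains a copy of $\X$, and a probability measure $\mu$ on its pairs of nodes. We have $F=a$ on the support of $\mu$, and $\mu(P)\ge\theta_0$ for $P\in\mathcal P$. Moreover, every trace of $\X_0$ satisfies
\[
|g(o_2,o_2')-\bar g|\le\eps,\qquad\text{where }\ \bar g:=\sum_\alpha\mu(\alpha)g(\alpha).
\]

Suppose that $|g(P)-g(P')|>\eta$ for some $P,P'\in\mathcal P$. Then
\[
\sum_\alpha\mu(\alpha)|g(\alpha)|^2-|\bar g|^2=\sum_\alpha\mu(\alpha)|g(\alpha)-\bar g|^2\ge\theta_0\eta^2/2 .
\]
Since $|g(o_2,o_2')|^2\le|\bar g|^2+2\eps$, it follows that
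\begin{equation}\label{eq:energy}
|g(o_2,o_2')|^2\le\sum_\alpha\mu(\alpha)|g(\alpha)|^2-c,\qquad c:=\theta_0\eta^2/4 .
\end{equation}

\smallskip
\emph{Step 4: repetition.}
Let $F_0$ be the map of $\X_0$. We construct configurations $\X_k$ whose maps satisfy
\begin{equation}\label{eq:cross}
F_k(0,\cdot)\equiv a,\qquad F_k(\cdot,0)\equiv a.
\end{equation}
This holds for $k=0$ by~\eqref{eq:level}. To build $\X_{k+1}$, start from $\X_0$. For each $\alpha=(u_\alpha,v_\alpha)$ in the support of $\mu$, graft the first model of $\X_k$ at $u_\alpha$ and its second model at $v_\alpha$. Let $x_0,y_0$ be the coordinates of the trees of $\X_0$, and let $x_\alpha,y_\alpha$ be those of the grafted trees. Define
\[
F_{k+1}(x,y):=F_0(x_0,y_0)+\sum_\alpha\big(F_k(x_\alpha,y_\alpha)-a\big).
\]
This map is affine in each argument and satisfies~\eqref{eq:cross}.

Let $x,y$ lie in the closures of the new trees. If they lie in grafts with the same index $\alpha$, then $F_0(x_0,y_0)=F_0(u_\alpha,v_\alpha)=a$, so $F_{k+1}(x,y)=F_k(x_\alpha,y_\alpha)\in\Omega$. Otherwise, for every $\alpha$ we have $x_\alpha=0$ or $y_\alpha=0$, so $F_{k+1}(x,y)=F_0(x_0,y_0)\in\Omega$ by~\eqref{eq:cross}. Thus $\X_{k+1}$ is a configuration. It contains a copy of $\X_0$ and, for each $\alpha$, a copy of $\X_k$. By Lemma~\ref{lem:graft}, a trace takes the same value at $\alpha$ and at the pair of roots of the latter copy.

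Suppose that a trace $g$ of $\X_k$ violates \eqref{eq:flat} for every copy of $\X$. Induction on $k$, using~\eqref{eq:energy}, shows that $|g|^2\le1-(k+1)c$ at the pair of roots. This is impossible when $(k+1)c>1$. For such a $k$, take $\widetilde\X=\X_k$.
\end{proof}

\subsection{Construction of the counterexample}

\begin{prop}\label{prop:large}
For every $M\ge1$, there is a continuous map $\Phi:\overline\HH^4\to\Omega$, holomorphic on $\HH^4$ and tending to $(1,1)$ at infinity, that has no solution of norm at most $M$.
\end{prop}

\begin{proof}
Let $\eta=1/(4M)$. Start from the configuration of Lemma~\ref{lem:init}, and apply Proposition~\ref{prop:flat} once for each $a\in E^2$, in succession. Let $F,\varphi_n,\varphi_n'$ belong to the final configuration, and set
\[
\Phi_n(z,z'):=F\big(\varphi_n(z),\varphi_n'(z')\big),\qquad z,z'\in\overline\HH^2.
\]
By (M1), $\Phi_n$ has values in $\Omega$ for large $n$. If $a_*$ is the last value treated, then $F-a_*$ is bilinear, so $\Phi_n$ tends to $a_*$ at infinity.

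Suppose that infinitely many $\Phi_n$ have a solution $G_n$ of norm at most $M$. A subsequence of $G_n/M$ defines a trace. By~\eqref{eq:conc}, its product with $F$ equals $1/M$ at every pair of nodes.

Pull this trace back through the copies given by Proposition~\ref{prop:flat}, from the last step to the first. Copies preserve the value of $F$, so each inequality \eqref{eq:flat} obtained along the way survives the later pullbacks. We arrive at a trace $g=(g^1,g^2)$ of the initial configuration such that
\[
a\cdot g(P_1(a))=\frac1M,\qquad|g(P_1(a))-g(P_2(a))|\le\eta\qquad(a\in E^2).
\]
Average over $a=(\omega,\omega')$ with the weights $w_\omega w_{\omega'}$. By~\eqref{eq:cauchy},
\[
\frac1M\le\Big|\sum_{\omega,\omega'}w_\omega w_{\omega'}\,\omega\,g^1(P_1(\omega,\omega'))\Big|
+\Big|\sum_{\omega,\omega'}w_\omega w_{\omega'}\,\omega'g^2(P_2(\omega,\omega'))\Big|+\eta\le3\eta=\frac3{4M}.
\]
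This is a contradiction. Take $\Phi_n$ with $n$ large, and compose it with a unitary map of $\C^2$ that sends $a_*$ to $(1,1)$. This preserves both $\Omega$ and the norms of solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $M=1,2,\dots$, let $\Phi^M$ be given by Proposition~\ref{prop:large}, and put $\Psi_M=\Phi^M-(1,1)$. By Montel's theorem, there are a compact set $Q_M\subset\HH^4$ and $\eps_M>0$ such that no holomorphic map on $\HH^4$ that is within $\eps_M$ of $\Phi^M$ on $Q_M$ has a solution of norm at most $M$. For vectors $b_M\in\R^4$, set
\[
f(z):=(1,1)+\sum_{M\ge1}\Big(\Psi_M(z-b_M)+\overline{\Psi_M(-\bar z-b_M)}\Big).
\]
Each of the two terms of index $M$ is holomorphic and tends to zero at infinity. In particular, it is smaller than $2^{-M}/12$ outside a compact subset of $\overline\HH^4$.

Choose the $b_M$ inductively, tending to infinity so fast that the following two conditions hold. First, these compact sets are pairwise disjoint and leave every bounded set. Second, on $Q_M+b_M$ the terms other than $\Psi_M(z-b_M)$ have total size less than $\eps_M$.

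The series then converges locally uniformly, and $f$ is everywhere within $\frac16$ of $\Omega$. Hence $\frac13\le|f|\le4$. The translate $f(\cdot+b_M)$ is within $\eps_M$ of $\Phi^M$ on $Q_M$, so $f$ has no solution of norm at most $M$. As $M$ is arbitrary, $f$ has no solution.

We transfer $f$ to $\D^4$ by the maps $z_j\mapsto(z_j-i)/(z_j+i)$. The symmetry $f(-\bar z)=\overline{f(z)}$ makes its Taylor coefficients real. For $K>4$, regard $f$ as a function of the first four variables. A solution on $\D^K$ would restrict to a solution on $\D^4$.

Finally, $f_1$ and $f_2$ lie in a common maximal ideal. Since $|f|\ge\frac13$ on $\D^K$, this ideal is not in the closure of $\D^K$.
\end{proof}

\subsection{Back to difference equations}

\begin{proof}[Proof of Theorem~\ref{thm:ide}]
Let $f$ be given by Theorem~\ref{thm:main} with $K=4$. Taylor polynomials of the dilations $f(rz)$, $r<1$, give real polynomial maps $f^{(n)}$ that converge locally uniformly to $f$ and satisfy $\frac14\le|f^{(n)}|\le5$ on $\overline\D^4$. By Montel's theorem, the infimum of the norms of the solutions for $f^{(n)}$ tends to infinity.

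Apply a real rotation to $f^{(n)}$ and divide by $|f^{(n)}(0)|$, so that the value at the origin becomes $(1,0)$. Call the result $(q,-p)$. It defines an equation~\eqref{eq:plant} with $\frac1{20}\le|(q,p)|\le20$ on $\overline\D^4$. For large $n$, all solutions for $(q,-p)$ have norm larger than $M$.

Let $\tau$ have rationally independent entries, and let \eqref{eq:law} be stabilizing. By Kronecker's theorem, $\Delta$ has no zero on the tori $\{|z_j|=e^{-\xi\tau_j},\ 1\le j\le4\}$ with $\xi\ge0$. Also $\Delta(0)=1$. Hence $1/\Delta$ is holomorphic on a connected Reinhardt domain that contains $0$ and $\T^4$. Its Taylor series converges on that domain, and therefore on a neighborhood of $\overline\D^4$.

Thus $(k_1,k_2)/\Delta$ is a solution for $(q,-p)$ on $\D^4$. By the maximum principle and Kronecker's theorem, its norm equals the gain, which is therefore larger than $M$.
\end{proof}

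\section{Conclusion}

The Corona theorem fails on $\D^K$ for $K\ge4$, already for two functions. For difference equations with four rationally independent delays, the uniform bound available on the half-plane is lost when the controller is restricted to sums of these delays. Our construction spends two variables on each of two trees, and it does not decide the problem on $\D^2$ or $\D^3$.

\appendix

\section{Proof of the insertion lemma}\label{app}

The measure $\overline\sigma$ lives on finitely many lines of positive slope, and has a bounded density on each. Parametrize each line with a direction vector $v\in(0,\infty)^2$. Let $\mathcal L$ be the collection of these lines together with the diagonal of $\R^2$.

Choose a finite union $\Sigma\subset W$ of disjoint compact segments of the lines carrying $\overline\sigma$, with $\overline\sigma(\Sigma)>1-\eps$. We can require that each segment meets no line of $\mathcal L$ other than its own. Below, the constants $c,C,C'>0$ do not depend on $R$ or $h$.

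\paragraph{One row of copies.}
Let $R\ge1$, and let $h>0$ be small depending on $R$. Cut the segments into pieces $I$ of parameter length between $Rh$ and $2Rh$. To a piece with midpoint $b_I$ and direction $v$, associate the map
\[
\gamma_I(z):=b_I+h\,(v_1z_1,v_2z_2)
\]
and the weight $\overline\sigma(I)/\overline\sigma(\Sigma)$. This defines a placement $\Lambda_h$, which we call a \emph{row}.

The function $\psi_I=|\psi\circ\gamma_I^{-1}|$ vanishes on the line containing $I$, because $\psi$ vanishes on the diagonal. It also satisfies
\begin{equation}\label{eq:decay}
\psi_I(z)\le C\big(1+|z-b_I|/h\big)^{-2},\qquad z\in\overline\HH^2.
\end{equation}
The midpoints are $cRh$-separated and lie on finitely many lines. Hence, at every point $z$, the sum of the $\psi_I(z)$ over all pieces except one with nearest midpoint is at most $C'/R^2$.

The nearest midpoint to $\gamma_I(z)$ is $b_I$ when $|z|$ is less than a fixed multiple of $R$. Since $m$ is finite and the sums are bounded by $C+C'$, we can fix $R$ so large that, for all small $h$ and all $I$,
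\begin{equation}\label{eq:row}
\frac{C'}{R^2}\le\frac\eps4,\qquad\int\sum_{I'\ne I}\psi_{I'}\circ\gamma_I\,dm\le\frac\eps4 .
\end{equation}

Let $V_h:=\sum_I\psi_I$. These functions are uniformly bounded, continuous, and tend to zero at infinity. There are $O(1/h)$ pieces. So \eqref{eq:decay} shows that, as $h\to0$, $V_h\to0$ uniformly outside each neighborhood of $\Sigma$. Also $V_h\to0$ uniformly on each line of $\mathcal L$: the pieces on that line contribute nothing, and the others stay at a positive distance from it. In particular, $V_h\to0$ at every point.

Moreover, for each bounded uniformly continuous function $f$ on $\R^2$,
\begin{equation}\label{eq:shrink}
\max_I\int|f\circ\gamma_I-f(b_I)|\,dm\to0\qquad(h\to0).
\end{equation}
We only use values of $h$ so small that this maximum is at most $\eps/4$ for $f=\varphi$, and that $\psi_I(z)>\eps$ implies $|\varphi(z)-\varphi(b_I)|\le\eps$. The latter is possible by \eqref{eq:decay} and the uniform continuity of $\varphi$.

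\paragraph{Many rows.}
Put $\mathfrak m=1+m(\R^2)$ and $\eps_\ell=2^{-\ell}\eps/(4\mathfrak m)$ for $\ell\ge1$. Choose $h_\ell\to0$ inductively so that:
\begin{enumerate}
\item[(1)] $V_{h_\ell}<\eps_\ell$ on the lines of $\mathcal L$, and $\int V_{h_\ell}\,dm\le\eps_\ell$;
\item[(2)] the compact sets $\{V_{h_\ell}\ge\eps_\ell\}$ are pairwise disjoint;
\item[(3)] $\int V_{h_\ell}\circ\gamma_I\,dm\le\mathfrak m\,\eps_\ell$ whenever $I$ belongs to a row other than row $\ell$.
\end{enumerate}
Each condition holds once the new value of $h$ is small enough. For (1), use the convergence properties above. For (2), the earlier compact sets miss $\Sigma$ by (1), and the new one lies in an arbitrarily small neighborhood of $\Sigma$. For (3) with a new $V_{h_\ell}$ and an old $I$, use dominated convergence. For (3) with an old $V_{h_\ell}$ and a new $I$, use \eqref{eq:shrink} and $V_{h_\ell}(b_I)<\eps_\ell$.

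Any nonempty finite union of these rows satisfies (ii)--(iv). Property (ii) follows from (1). Property (iv) follows from (3), \eqref{eq:row} and the restriction on $h$. For (iii), at most one of the rows has $V_{h_\ell}(z)\ge\eps_\ell$. Take for $j$ the piece of that row whose midpoint is nearest to $z$, or any piece if there is no such row.

\paragraph{The weights.}
On the lines, the measure $\overline{\Lambda_h\iota}$ is a sum of Cauchy densities of width $h$, centered at the midpoints, with weights $O(Rh)$. Since $R$ is fixed, its density is bounded independently of $h$. As $h\to0$, these probability measures converge to $\overline\sigma|_\Sigma/\overline\sigma(\Sigma)$ against bounded continuous functions. The densities are bounded and tight, so they converge weakly in $L^1$.

By Mazur's lemma, some finite convex combination $\Lambda$ of the rows $\Lambda_{h_\ell}$ satisfies
\[
\big\|\overline{\Lambda\iota}-\overline\sigma|_\Sigma/\overline\sigma(\Sigma)\big\|_{TV}\le\eps .
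\]
Therefore $\|\overline{\Lambda\iota}-\overline\sigma\|_{TV}\le3\eps$, and (i) follows from~\eqref{eq:TV}. \qed

\begin{thebibliography}{99}

\bibitem{BAB} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of integral difference equations by solving a Corona problem. arXiv:2603.18703, 2026.

\bibitem{BAB2} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization. arXiv:2607.21060, 2026.

\bibitem{Brudnyi} A.~Brudnyi. Banach-valued holomorphic functions on the maximal ideal space of $H^\infty$. \emph{Invent. Math.}, 193:187--227, 2013.

\bibitem{BS} S.~Bu and W.~Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. \emph{Trans. Amer. Math. Soc.}, 331:585--608, 1992.

\bibitem{BST} C.~I. Byrnes, M.~W. Spong, and T.-J. Tarn. A several complex variables approach to feedback stabilization of linear neutral delay-differential systems. \emph{Math. Systems Theory}, 17:97--133, 1984.

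\bibitem{Carleson} L.~Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math.}, 76:547--559, 1962.

\bibitem{History} R.~G. Douglas, S.~G. Krantz, E.~T. Sawyer, S.~Treil, and B.~D. Wick, editors. \emph{The Corona Problem}. Fields Institute Communications 72, Springer, 2014.

\bibitem{Gamelin} T.~W. Gamelin. \emph{Uniform Algebras and Jensen Measures}. Cambridge University Press, 1978.

\bibitem{KR} M.~Kosiek and K.~Rudol. Corona theorem. arXiv preprint, 2021.

\bibitem{Lin} K.-C. Lin. The $H^p$-corona theorem for the polydisc. \emph{Trans. Amer. Math. Soc.}, 341:371--375, 1994.

\bibitem{Poletsky} E.~A. Poletsky. Holomorphic currents. \emph{Indiana Univ. Math. J.}, 42:85--144, 1993.

\bibitem{Sibony75} N.~Sibony. Prolongement des fonctions holomorphes born\'ees et m\'etrique de Carath\'eodory. \emph{Invent. Math.}, 29:205--230, 1975.

\bibitem{Sibony87} N.~Sibony. Probl\`eme de la couronne pour des domaines pseudoconvexes \`a bord lisse. \emph{Ann. of Math.}, 126:675--682, 1987.

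\bibitem{TW} S.~Treil and B.~D. Wick. The matrix-valued $H^p$ corona problem in the disk and polydisk. \emph{J. Funct. Anal.}, 226:138--172, 2005.

\end{thebibliography}
\end{document}
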